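# Goodness-of-fit for tail-dependent copula densities: the price of one unknown parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ bivariate observations with unknown margins, we test whether the copula density belongs to a parametric family. The alternatives are perturbations of Besov smoothness $s$, separated from the family in $L_2$-norm. For bounded smooth densities, the minimax rate is the same for simple and for parametric null hypotheses. We show that this fails for the Clayton, Gumbel and Student families, whose densities are not square integrable. A single member can be tested at the rate $(\sqrt{\log n}/n)^{s/(2s+1)}$, but the family only at the rate $\sqrt{\log n}\;n^{-s/(2s+1)}$. Adaptation to $s$ divides $n$ by $\sqrt{\log\log n}$ in the first case and by $\log\log n$ in the second. When the Clayton family includes independence, its parameter costs a power of $n$, and at low smoothness the rate falls to $1/\log n$. Matching lower bounds and rank-based tests are given for every $s>0$.

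## 1. Introduction

By Sklar's theorem, the law of a pair $(X,Y)$ with continuous margins $F$ and $G$ is determined by these margins and by the copula $C$, which is the distribution function of $(F(X),G(Y))$. In finance and insurance, $C$ is usually chosen in a parametric family. The Clayton, Gumbel and Student families are popular because they are tail dependent: a corner square of side $t$ receives a mass of order $t$ instead of $t^2$.

Tests of fit for such families are reviewed by Genest, Rémillard and Beaudoin (2009), and Fermanian (2005) proposed a test based on the copula density $c$. Gayraud and Tribouley (2009) placed the problem in the minimax framework of Ingster (1993) and Spokoiny (1996). For $L_2$ separation and Besov smoothness $s\ge1/2$, they obtain the adaptive rate $(\sqrt{\log\log n}/n)^{s/(2s+1)}$, whether the null is simple or parametric. This agrees with what is known in regression, where a finite-dimensional parameter does not affect the rate (Horowitz and Spokoiny, 2001; Gayraud and Pouet, 2005). Slower rates are known for some infinite-dimensional nulls (Comminges and Dalalyan, 2013). The dependence of the rate on a simple null density is studied by Balakrishnan and Wasserman (2019) and by Chhor and Carpentier (2021), for Lipschitz or Hölder densities.

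These results on densities all concern bounded nulls. However, a tail-dependent copula density is not even square integrable (Beare, 2010). Three of the five families simulated by Gayraud and Tribouley are of this kind, and their test rejects a true Clayton null in every run when Kendall's tau is $0.75$. We therefore ask: **at what rate can these families be tested, and is their parameter still free?**

The parameter is not free. Put $e=s/(2s+1)$. For perturbations in a ball of $B^s_{2,\infty}$, we obtain the following rates.

| Null hypothesis | $s$ known | $s$ unknown |
|---|---|---|
| One Clayton, Gumbel or Student copula | $(\sqrt{\log n}/n)^{e}$ | $(\sqrt{\log n\,\log\log n}/n)^{e}$ |
| One of these families, away from independence | $\sqrt{\log n}\;n^{-e}$ | $\sqrt{\log n}\;(\log\log n/n)^{e}$ |

The loss is much larger for the Clayton family with independence included. For perturbations in $B^s_{p,\infty}$, $2\le p<\infty$, the rate is $n^{-\sigma/(2\sigma+1)}$ if $\sigma=s-1/p$ is positive, and $1/\log n$ otherwise. For example, when $s=1$ and $p=2$, each member can be tested at the rate $n^{-1/3}$ up to a logarithm, whereas the rate for the family is $n^{-1/4}$.

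The hardest alternatives are statistically close to one member of the family but have the boundary singularities of another. Accordingly, our tests estimate the parameter from the extreme observations. The quadratic statistic is a modification of the split-sample statistic of Gayraud and Tribouley. That histograms suffice at every smoothness is an idea of Ingster (see Ingster, 2000, and Arias-Castro, Pelletier and Saligrama, 2018). Three other ingredients have precedents in extreme value theory: lower bounds by modification of the tail (Drees and Huang, 1998), bias reduction by combining scales (Fougères, de Haan and Mercadier, 2015), and the $\log\log n$ cost of adaptation (Carpentier and Kim, 2015).

Section 2 describes the function classes, Section 3 the procedures and Section 4 the testing problem. The main results are stated in Section 5, applied to the usual families in Section 6 and discussed in Section 7. Sections 8 and 9 prove the upper and the lower bounds. The technical lemmas are proved in the appendices.

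## 2. Functional Setting

We write $\bar u=u\wedge(1-u)$. The norms of $L_2$ and $L_p$ on the unit square are $\|\cdot\|$ and $\|\cdot\|_p$, and $\|\cdot\|_{(m)}$ is the norm of $L_2([1/m,1-1/m]^2)$. We fix $M>0$, $2\le p<\infty$, a range $0<s_{\min}\le s\le s_{\max}$ and an integer $q>s_{\max}$. The letters $K$ and $\kappa$ denote positive constants that depend only on these quantities and on the null family. Statements involving $n$ hold for $n$ large enough.

### 2.1 Besov balls

**Definition 1.** A function $g$ belongs to $B_{s,p}(M)$ if, for every $h\in(0,1]$, it can be written as $g=g_1+g_2$ with
$$\|g_1\|_p+h^q\sum_{|\alpha|\le q}\|\partial^\alpha g_2\|_p\le Mh^s. \tag{1}$$

This is a ball of $B^s_{p,\infty}$ for the interpolation norm, which is equivalent to the wavelet norm. Clearly $B_{s,p}(M)\subset B_{s,2}(M)$ and $\|g\|\le M$. We use three classical facts.

- The sum in (1) is equivalent to $\|g_2\|_p+\|\partial_u^qg_2\|_p+\|\partial_v^qg_2\|_p$ (Smith, 1961).
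- If $s>1/p$ and $g\in B_{s,p}(M)$, then $\|g(\cdot,v)\|_{L_p(0,1)}$ is bounded uniformly in $g$ and $v$ (trace theorem; Triebel, 1978).
- On a rectangle with sides of order $h$, the $L_2$ distance from $f$ to the polynomials of degree less than $q$ is at most $Kh^q$ times the $L_2$-norm there of its derivatives of order $q$ (Bramble–Hilbert lemma).

### 2.2 Regular copula densities

Let $D_1=u(1-u)\partial_u$ and $D_2=v(1-v)\partial_v$ be the derivatives in logit coordinates. The null family $\mathcal C_\Lambda=\{c_\lambda,\lambda\in\Lambda\}$, with copulas $C_\lambda$, always satisfies the following assumption, which allows unbounded densities.

- **A0.** Each $c_\lambda$ is positive and $C^1$ on $(0,1)^2$, and $|D_1\log c_\lambda|+|D_2\log c_\lambda|\le K$.

A copula is called *tail dependent* if $\liminf_{t\to0}C(t,t)/t>0$. The other corners reduce to this one by reflection. For $2\le k,l\le m-1$, let $\bar c_{kl}$ be the average of $c$ on $[\frac{k-1}m,\frac km)\times[\frac{l-1}m,\frac lm)$. Sums over $(k,l)$ always run over these interior cells.

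**Lemma 1.** *Let $c$ satisfy A0 and let $m\ge8$. Then $c(u,v)\le K/(\bar u\vee\bar v)$, and*
$$\tfrac14\le\|c\|_{(m)}^2\le K\log m,\qquad \|c\|^2_{(2m)}\le\|c\|^2_{(m)}+K,\qquad m^{-2}\sum_{k,l}\bar c_{kl}^{\,2}\asymp\|c\|^2_{(m)}.$$
*If $c$ is tail dependent, then $\|c\|^2_{(m)}\asymp\log m$.*

*Proof.* By A0, $c$ changes by a bounded factor when $u,1-u,v,1-v$ do. This gives the equivalence for the sum. It also shows that $c(u,\cdot)\ge\kappa c(u,v)$ on an interval of length $\bar v$. Since $c(u,\cdot)$ has integral one, $c\le K/\bar v$, and likewise $c\le K/\bar u$. Integrating gives the two upper bounds. The lower bound holds because $[1/m,1-1/m]^2$ has mass at least $1/2$.

Finally, suppose that $C(t,t)\ge4\epsilon t$ for small $t$. The square $[\epsilon t,t]^2$ then has mass at least $2\epsilon t$, so it contributes at least $4\epsilon^2$ to $\int c^2$. The truncated square contains of order $\log m$ disjoint squares of this form. ∎

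## 3. Statistical Procedures

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and take two disjoint subsamples $\mathcal I_1,\mathcal I_2$ of size $N=\lfloor n/2\rfloor$. The first provides the empirical margins $\hat F,\hat G$. It also provides the empirical copula: $\hat C(u,v)$ is the proportion of its points whose two ranks are at most $\lceil Nu\rceil$ and $\lceil Nv\rceil$.

### 3.1 Procedures to estimate $\lambda$

We use two linear functionals that detect singularities and are nearly insensitive to smooth perturbations. Let $w_1,\dots,w_{q+1}$ solve the Vandermonde system $\sum_i iw_i=1$ and $\sum_i i^jw_i=0$ for $2\le j\le q+1$. The *corner functional* and the *edge functional* are
$$\mathcal T_m(C)=m\sum_{i=1}^{q+1}w_i\,C\Big(\frac im,\frac im\Big),\qquad 
\mathcal E_r(C)=\Big(\sum_{i=0}^q(-1)^i\binom qi\frac{C((i+1)r,e^{-y})}{(i+1)r}\Big)_{y=1,2}.$$
The *corner estimator* minimizes $|\mathcal T_m(\hat C-C_\lambda)|$ over $\Lambda$. The *corner-and-edge estimator* minimizes
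$$m^s|\mathcal T_m(\hat C-C_\lambda)|+r^{-\sigma}|\mathcal E_r(\hat C-C_\lambda)|,\qquad \sigma=s-1/p,\quad r=n^{-1/(2\sigma+1)}, \tag{2}$$
where the second term is dropped if $\sigma\le0$.

### 3.2 Test procedures

Let $1_k$ be the indicator of $[\frac{k-1}m,\frac km)$ and let $\bar c_{kl}(\lambda)$ be the cell averages of $c_\lambda$. Define the vector $W^\lambda(u,v)$ by
$$W^\lambda_{kl}(u,v)=m\,1_k(u)1_l(v)-\bar c_{kl}(\lambda)\Big(1_k(u)+1_l(v)-\frac1m\Big),\qquad 2\le k,l\le m-1.$$
The first term is a Haar scaling function. The second term centers it and corrects, to first order, for the random cell sizes caused by estimating the margins. Put
$$T_m(\lambda)=\frac1{N(N-1)}\sum_{i\ne i'\in\mathcal I_2}\big\langle W^\lambda(\hat F(X_i),\hat G(Y_i)),\,W^\lambda(\hat F(X_{i'}),\hat G(Y_{i'}))\big\rangle .$$
Let $J$ be the set of powers of two in $[\log n,\,n/\log^3n]$. Given estimators $\hat\lambda_m$ and critical values $t_m$, the tests are
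$$\mathcal D_m=1\{T_m(\hat\lambda_m)>t_m\},\qquad \mathcal D_J=\max_{m\in J}\mathcal D_m .$$
They depend on the data only through the ranks.

## 4. Minimax Theory

### 4.1 The testing problem

We test $H_0:c\in\mathcal C_\Lambda$ against $H_1:c\in\Gamma(s,v)$, where
$$\Gamma(s,v)=\Big\{\text{copula densities }c=c_\lambda+g:\ \lambda\in\Lambda,\ g\in B_{s,p}(M),\ \inf_{\lambda'\in\Lambda}\|c-c_{\lambda'}\|\ge v\Big\}.$$
When $\mathcal C_\Lambda$ lies in a ball of $B^s_{p,\infty}$, this is the alternative of Gayraud and Tribouley, up to the radius. Here the smoothness has to be imposed on $g$, because a density in a Besov ball is at infinite distance from every tail-dependent one.

The risk of a test $\mathcal D$ for a separation $v=v(s)$ is
$$\mathcal R_n(\mathcal D,v)=\sup_{\lambda}P_{c_\lambda}(\mathcal D=1)+\sup_{s_{\min}\le s\le s_{\max}}\ \sup_{c\in\Gamma(s,v(s))}P_c(\mathcal D=0),$$
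where the suprema also run over all continuous margins.

**Definition 2.** The sequence $v_n$ is the minimax rate if, for every $\alpha_0\in(0,1)$, there are $a,A>0$ and tests $\mathcal D_n^\star$ such that
$$\liminf_n\inf_{\mathcal D}\mathcal R_n(\mathcal D,av_n)\ge\alpha_0, \tag{3}$$
$$\limsup_n\mathcal R_n(\mathcal D^\star_n,Av_n)\le\alpha_0. \tag{4}$$

### 4.2 Adaptation

If $s_{\min}=s_{\max}$, the smoothness is known and we put $b_n=1$. If $s_{\min}<s_{\max}$, the problem is called adaptive and we put $b_n=\log\log n$.

## 5. Main results

The next assumption says that the tail dependence coefficient identifies the parameter.

- **A1.** $\Lambda$ is a nondegenerate compact interval, and $c_\lambda$ and $C_\lambda$ are $C^1$ in $\lambda$. As $t\to0$, $\partial_\lambda C_\lambda(t,t)/t$ converges uniformly on $\Lambda$ to a continuous function without zeros. Moreover, $\|\partial_\lambda c_\lambda\|^2_{(m)}\le K\log m$.

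We consider three problems, each with its rate $v_n$.

**Problem I.** The null is a single density $c_0$ satisfying A0, and $p=2$. In the adaptive case, $c_0$ is also assumed to be tail dependent. The rate is
$$v_n(s)=(\rho_n/n)^{s/(2s+1)},\qquad \rho_n=\sqrt{b_n}\,\|c_0\|_{(n^{1/(2s+1)})}.$$

**Problem II.** The null is a family satisfying A0 and A1, and $p=2$. The rate is
$$v_n(s)=\sqrt{\log n}\,(b_n/n)^{s/(2s+1)}.$$

**Problem III.** The null is the Clayton family $C_\lambda(u,v)=(u^{-\lambda}+v^{-\lambda}-1)^{-1/\lambda}$ with $\Lambda=[0,\lambda_+]$, $\lambda_+>0$, where $\lambda=0$ is independence. The smoothness is known and $2\le p<\infty$. With $\sigma=s-1/p$, the rate is
$$v_n=n^{-\sigma/(2\sigma+1)}\ \text{ if }\sigma>0,\qquad v_n=1/\log n\ \text{ if }\sigma\le0.$$

### 5.1 Lower Bound

In Problem II, we join two members of the family near the boundary of the square. This requires one more assumption.

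- **AInf.** There is a function $S\ge1$, Lipschitz in logit coordinates, such that the derivatives $D^\alpha\partial_\lambda c_\lambda$, $|\alpha|\le q$, are continuous and bounded in absolute value by $KSc_\lambda$. There are also an interior point $\lambda_0$ of $\Lambda$ and, for each small $r$, a number $r'\in[r^2,r]$, such that
$$\Psi\le K\,\Psi\circ\pi_r,\qquad \int_{O_r}S^2c_{\lambda_0}\le Kr,\qquad \int_{Q_r}\frac{S^2c_{\lambda_0}^2}{(\bar u\wedge\bar v)^{2s}}\le Kr^{-2s}. \tag{5}$$
Here $\Psi=\sqrt{\bar u\bar v}\,c_{\lambda_0}$, $\pi_r$ is the nearest-point projection on $Q_r=[r,1-r']^2$, and $O_r$ is the complement of $[2r,1-2r']^2$.

**Theorem 1.** *Relation (3) holds in Problems I and III, and in Problem II under AInf, even if the margins are known. In the adaptive cases, $\inf_{\mathcal D}\mathcal R_n(\mathcal D,av_n)\to1$ for some $a>0$.*

### 5.2 Upper Bound

Put $\rho_n=b_n$ in Problems II and III. Let $m(s)$ be the largest power of two not exceeding $(n/\rho_n)^{1/(2s+1)}$. We use the corner estimator in Problem II and the corner-and-edge estimator in Problem III. The critical values in the three problems are, respectively,
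$$t_m=\mu\frac mn\big(\sqrt b\,\|c_0\|_{(m)}+b\big),\qquad t_m=\mu\,\frac{b\,m\log m}n,\qquad t_m=\mu\,v_n^2 .$$

**Theorem 2.** *If $s$ is known, then in each of the three problems $\mathcal D_{m(s)}$ satisfies (4) when the constants $b$, $\mu$ and $A$ are chosen large enough, in this order. In the adaptive cases of Problems I and II, take $b=2\log\log n$. Then $\mathcal R_n(\mathcal D_J,Av_n)\to0$ for $\mu$ and then $A$ large enough.*

### 5.3 Optimality

The two theorems together give the following result.

**Theorem 3.** *The sequence $v_n$ is the minimax rate in Problems I and III, and in Problem II under AInf. It is the same for known and for unknown margins. In particular, for known $s$, a simple null satisfying A0 has the classical rate $n^{-s/(2s+1)}$ if and only if $c_0\in L_2$.*

## 6. The usual families

**Proposition 1.** *Assumptions A0, A1 and AInf hold for each of the following families, when $\Lambda$ is a nondegenerate compact subinterval of the stated range:*

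- *the Clayton family, $\lambda\in(0,\infty)$;*
- *the Gumbel family, $\lambda\in(1,\infty)$, after the reflection $(u,v)\mapsto(1-u,1-v)$;*
- *the Student family with fixed degrees of freedom $\nu>0$ and correlation $\lambda\in(-1,1)$.*

The proof is in Appendix D. The reflection leaves the testing problem unchanged. All these copulas are tail dependent, so Theorem 3 and Lemma 1 give the table in the introduction. A Frank density is smooth and positive on the closed square. As a simple null it therefore has the classical rate for every $s>0$, even with unknown margins.

## 7. Discussion

The three losses have different causes.

- In Problem I, each of about $\log n$ dyadic scales in the corner adds the same amount of noise.
- In Problem II, the tail determines $\lambda$ only to within $n^{-s/(2s+1)}$, and this error is repeated at every scale. Adaptation requires a search over $\log n$ single directions instead of $\log n$ chi-square statistics, which explains its higher cost.
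- In Problem III, the corner singularity of a nearly independent Clayton copula is exponentially weak. The parameter must then be read on an edge, which costs $1/p$ derivatives.

These conclusions concern $L_2$ separation, under which copulas with different tail dependence coefficients are infinitely far apart. We make no such claim for Hellinger or total variation separation.

Some cases remain open. In Problems I and II, the upper bounds hold for all $p\ge2$ by inclusion, but the lower bounds are proved for $p=2$, the largest of these classes. We expect the extra powers of $\log n$ to disappear for $p>2$. We have not treated adaptation in Problem III, nor the Gaussian copula, which does not satisfy A0.

## 8. Proof of Theorem 2

### 8.1 Control of the statistics of interest

For $m=m(s)$ we have
$$m^{-2s}\asymp\frac mn\sqrt{b_n}\,\|c_0\|_{(m)}\ \text{ in Problem I},\qquad m^{-2s}\asymp\frac{mb_n}n\ \text{ in Problems II and III}. \tag{6}$$
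For Problem I, this amounts to $\|c_0\|_{(m)}\asymp\|c_0\|_{(m_0)}$ with $m_0=n^{1/(2s+1)}$. If $s$ is known, Lemma 1 shows that the squares of these norms are at least $1/4$ and differ by at most $K\log(2+\|c_0\|_{(m_0)})$. In the adaptive case, both squares are of order $\log n$.

In the next two lemmas, A0 holds, the true density is $c=c_\lambda+g$ with $g\in B_{s,p}(M)$, $m\in J$ and $1\le b\le\log n$. Lemmas 2, 3 and 4 are proved in Appendices A, B and C.

**Lemma 2.** *Let $\hat\lambda\in\Lambda$ be a function of the first subsample, and put*
$$R=\frac mn\big(\sqrt b\,\|c_\lambda\|_{(m)}+b\big)+\|c_{\hat\lambda}-c_\lambda\|^2_{(m)}.$$
*With probability at least $1-Ke^{-b}$,*
$$T_m(\hat\lambda)\ge\kappa\|g\|^2-K(R+m^{-2s}),\qquad\text{and}\qquad T_m(\hat\lambda)\le KR\ \text{ if }g=0.$$

**Lemma 3.** *With probability at least $1-Ke^{-b}$,*
$$|\mathcal T_m(\hat C-C_\lambda)|\le K\big(\sqrt{mb/n}+m^{-s}1_{g\ne0}\big).$$
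*If $s$ is known, $\sigma>0$ and $r$ is as in (2), then also $|\mathcal E_r(\hat C-C_\lambda)|\le K\sqrt b\,r^\sigma$ with this probability.*

**Lemma 4.** *Consider the Clayton family on $[0,\lambda_+]$, and put $x=\log(1/u)$, $y=\log(1/v)$.*

*(a) A0 holds. Moreover, for $1\le j\le q$,*
$$e^{-\lambda(x+y)}\le c_\lambda\le(1+\lambda)\exp\{(1-e^{-\lambda x})y\},$$
$$|\partial_x^jc_\lambda|\le K\lambda(1+y)^jc_\lambda,\qquad |\partial_\lambda c_\lambda|\le K(1+x+y)^2c_\lambda .$$

*(b) Let $m=m(s)$, $r$ and $v_n$ be those of Problem III. For every $K_1$ there is $K_2$ with the following property. If $|\mathcal T_m(C_\lambda-C_{\lambda'})|\le K_1m^{-s}$ and, in the case $\sigma>0$, $|\mathcal E_r(C_\lambda-C_{\lambda'})|\le K_1r^\sigma$, then $\|c_\lambda-c_{\lambda'}\|_{(m)}\le K_2v_n$.*

We now bound $R$, outside an event of probability at most $Ke^{-b}$.

In Problem I, $R=t_m/\mu$.

In Problem II, A1 and $\sum_i iw_i=1$ show that $\partial_\lambda\mathcal T_m(C_\lambda)$ has a constant sign and is bounded away from zero. Hence $|\hat\lambda_m-\lambda|\le K|\mathcal T_m(\hat C-C_\lambda)|$. Lemma 3 and the last part of A1 give
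$$R\le K\big(t_m/\mu+m^{-2s}\log m\;1_{g\ne0}\big).$$

In Problem III, Lemma 3 shows that the criterion (2) is at most $K\sqrt b$ at the true parameter, and hence also at $\hat\lambda_m$. So Lemma 4(b) applies to this pair. Since $m^{-2s}\log n=o(v_n^2)$, we get $R\le K_b\,t_m/\mu$, where $K_b$ depends on $b$.

### 8.2 First type error

Let $g=0$. By Lemma 2 and the bounds on $R$, we have $P(\mathcal D_m=1)\le Ke^{-b}$ once $\mu$ is large enough. For known $s$, this is at most $\alpha_0/2$ when $b$ is large. In the adaptive case, a union bound gives
$$P(\mathcal D_J=1)\le K\,\mathrm{card}(J)\,(\log n)^{-2}\to0 .$$

### 8.3 Second type error

Let $c=c_\lambda+g\in\Gamma(s,Av_n(s))$, so that $\|g\|\ge Av_n(s)$. Take $m=m(s)$, which belongs to $J$. By (6) and the bounds on $R$,
$$t_m+R+m^{-2s}\le K'v_n^2(s),$$
where $K'$ does not depend on $A$, $c$, $s$ or $n$. In the adaptive case of Problem I, this uses $\sqrt b\le K\|c_0\|_{(m)}$, which follows from tail dependence. For $A$ large enough, Lemma 2 then gives $T_m(\hat\lambda_m)>t_m$ with probability at least $1-Ke^{-b}$. ∎

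## 9. Proof of Theorem 1

We take uniform margins. Let $\gamma>0$ be a small constant. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

### 9.1 Discretisation of the smoothness range

In Problem II, write $c_0=c_{\lambda_0}$. In Problems I and II we shall construct, for each $s$, a prior on $\Gamma(s,\kappa\gamma v_n(s))$. Let $\mathcal L_s$ be the likelihood ratio of the resulting mixture with respect to $P_{c_0}$. We shall prove that
$$E_{c_0}[\mathcal L_s\mathcal L_{s'}]\le\exp\big(K\gamma^2b_n\sqrt{m/m'}\big)\qquad\text{if } m=m(s)\le m'=m(s'). \tag{7}$$

This is enough. For any prior on the alternatives, with likelihood ratio $\mathcal L$, every test has risk at least $1-\frac12(E_{c_0}\mathcal L^2-1)^{1/2}$. If $s$ is known, take $\mathcal L=\mathcal L_s$ and $\gamma$ small.

In the adaptive case, let $\mathcal L$ be the average of $\mathcal L_s$ over $\lfloor\sqrt{\log n}\rfloor$ equally spaced values of $s$. Since $\log m(s)=\log n/(2s+1)+O(\log\log n)$, distinct values satisfy $m/m'\le e^{-\kappa\sqrt{\log n}}$. Therefore
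$$E_{c_0}\mathcal L^2\le1+o(1)+2(\log n)^{K\gamma^2-1/2},$$
which tends to $1$ for small $\gamma$.

### 9.2 Prior for Problem I

We use Ingster's random signs, with amplitudes proportional to the null density. Let $\psi\ne0$ be smooth, supported in $(0,1)$, with $\int\psi=0$. For independent uniform signs $\varepsilon_{kl}$, put
$$g(u,v)=\delta\sum_{k,l}\varepsilon_{kl}\,\bar c_{kl}\,\psi(mu-k+1)\psi(mv-l+1),\qquad \delta=\gamma m^{-s}/\|c_0\|_{(m)} .$$
Both margins of $g$ vanish, and $|g|\le K\delta c_0$ by A0. So $c_0+g$ is a copula density.

By Lemma 1, $\|g\|\asymp\gamma m^{-s}\asymp\gamma v_n(s)$, and $\|\partial^\alpha g\|\le Km^{|\alpha|}\|g\|$. In (1), take $g_2=g$ if $h\le1/m$ and $g_2=0$ otherwise. This gives $g\in B_{s,2}(K\gamma)\subset B_{s,2}(M)$.

Let $g'$ be an independent draw at resolution $m'\ge m$, and mark its quantities by primes. Then
$$E_{c_0}[\mathcal L_s\mathcal L_{s'}]=E\Big(1+\int gg'/c_0\Big)^n\le E\exp\Big(n\int gg'/c_0\Big).$$
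Given $g$, the integral is a linear form in the signs $\varepsilon'_{kl}$, with coefficients at most $K\delta\delta'\bar c'_{kl}/m'^2$ in absolute value. Since $\cosh t\le e^{t^2/2}$, the expectation is at most
$$\exp\Big(Kn^2\delta^2\delta'^2\|c_0\|^2_{(m')}/m'^2\Big)\le\exp\big(K\gamma^4b_n\,m/m'\big).$$
The last step uses (6) and $\|c_0\|_{(m')}\asymp\|c_0\|_{(m)}$. This proves (7).

### 9.3 Prior for Problem II

The prior is a point mass. Put
$$r=1/m,\qquad \delta=\gamma r^s,\qquad \lambda=\lambda_0+\delta,\qquad H=C_{\lambda_0}-C_\lambda,\qquad f=c_0-c_\lambda .$$
With $\zeta(u)=\chi(u/r)\chi((1-u)/r')$, define
$$g=\partial_u\partial_v\big[\zeta(u)\zeta(v)H(u,v)\big],\qquad c=c_\lambda+g .$$
Both margins of $g$ vanish. Moreover, $c=c_0$ outside $O_r$ and $c=c_\lambda$ outside $Q_r$.

*Step 1: pointwise bounds.* AInf gives $|\log(c_t/c_0)|\le K\delta S$ for $t\in[\lambda_0,\lambda]$. Hence, on the whole open square,
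$$|\partial^\alpha f|\le K\delta\,Se^{K\delta S}c_0\,\bar u^{-\alpha_1}\bar v^{-\alpha_2},\qquad|\alpha|\le q. \tag{8}$$
Since $S\le K\log(1/(\bar u\bar v))$, we have $\delta S=o(1)$ uniformly on $Q_r$. We claim that
$$|\partial^\alpha g|\le K\delta\,Sc_0\,\bar u^{-\alpha_1}\bar v^{-\alpha_2}\,1_{Q_r},\qquad|\alpha|\le q. \tag{9}$$

Put $Z=[r,2r]\cup[1-2r',1-r']$, which supports the derivatives of $\zeta$. We have $|\zeta^{(i)}(u)|\le K\bar u^{-i}$. By the Leibniz formula, it suffices to show on $Q_r$ that
$$|\partial_u^i\partial_v^jH|\le K\delta Sc_0\,\bar u^{1-i}\bar v^{1-j}\qquad(i\le\alpha_1+1,\ j\le\alpha_2+1),$$
where $u\in Z$ if $i=0$, and $v\in Z$ if $j=0$.

For $i,j\ge1$ this is (8). Otherwise, recall that $H$ vanishes on the four sides of the square. The derivative is therefore, up to sign, the integral of a derivative of $f$ from the nearest side, in each variable whose order is zero. Let $(u_1,v_1)$ be a point of the domain of integration. The first condition in (5) and A0 give
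$$c_0(u_1,v_1)\le K\omega^{1/2}c_0(u,v),\qquad \omega=\frac{\bar u\bar v}{\bar u_1\bar v_1}\ge1 .$$
The Lipschitz property of $S$ gives $(Se^{K\delta S})(u_1,v_1)\le K\omega^{1/4}S(u,v)$. Since $\int_0^{\bar u}(\bar u/t)^{3/4}dt=4\bar u$, integrating (8) proves the claim.

In particular $|g|\le c_\lambda/2$, so $c$ is a copula density.

*Step 2: smoothness.* Put $d=\bar u\wedge\bar v$. For $h\in(0,1]$, let $g_2$ be the product of $g$ with $\chi(8\bar u/h)\chi(8\bar v/h)$, and let $g_1=g-g_2$. Then $g_1$ is supported in $\{d\le h/4\}$ and $g_2$ in $\{d\ge h/8\}$, and $g_2$ also satisfies (9). The left side of (1) is thus at most
$$K\delta h^s\,\|Sc_0\,d^{-s}1_{Q_r}\|\le K\delta r^{-s}h^s$$
by the third condition in (5). Hence $g\in B_{s,2}(K\gamma)$.

*Step 3: separation.* By A1, for all small $t$ and all $\lambda_1,\lambda_2\in\Lambda$, the integral of $c_{\lambda_1}-c_{\lambda_2}$ over $[0,2t]^2\setminus[0,t]^2$ is at least $\kappa t|\lambda_1-\lambda_2|$ in absolute value. By the Cauchy–Schwarz inequality, the integral of its square over this set is at least $\kappa|\lambda_1-\lambda_2|^2$. Summing over dyadic $t$ gives $\|c_{\lambda_1}-c_{\lambda_2}\|=\infty$ for $\lambda_1\ne\lambda_2$.

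For small $t\ge2r$, the functions $g$ and $f$ have the same integral over $[0,t]^2$. The same argument then gives $\|g\|^2\ge\kappa\delta^2\log m$. Therefore
$$\inf_{\lambda'}\|c-c_{\lambda'}\|=\|g\|\ge\kappa\gamma v_n(s).$$

*Step 4: proof of (7).* By (8) and (9), $|c-c_0|\le K\delta Se^{K\delta S}c_0\,1_{O_r}$. Let $c'$ and $\delta'$ correspond to $m'\ge m$, and put $\delta_*=\delta\vee\delta'\le n^{-\kappa}$. Since $c_0$ has uniform margins, $\int e^{\kappa S}c_0<\infty$ for some $\kappa$. Thus the set $\{S>1/\delta_*\}$ contributes less than $1/n$ to $\int S^2e^{K\delta_*S}c_0$. The second condition in (5) and relation (6) now give
$$n\int\frac{|c-c_0|\,|c'-c_0|}{c_0}\le\frac{Kn\delta\delta'}{m'}\le K\gamma^2b_n\sqrt{m/m'},$$
which implies (7).

### 9.4 Two hypotheses for Problem III

Put $\sigma_+=\sigma\vee0$, $r=n^{-1/(2\sigma_++1)}$ and $\lambda=\gamma v_n$. For small $\gamma$,
$$r\ge1/n,\qquad n^{-1/2}\le\lambda\le\frac1{4p^2\log n},\qquad n\lambda^2r\le\gamma^2,\qquad \lambda r^{-\sigma_+}\le\gamma .$$
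The null density is $c_\lambda$. The alternative is obtained by flattening its singularities, and it will be a smooth perturbation of independence.

For $r\le h\le1/4$, let $\chi_h=\chi(\cdot/h)$ and $\beta_h=(1-\chi_h)/\int_0^1(1-\chi_h)$, so that $\beta_h\le1/h$. The operator
$$\Pi_hf=\chi_hf+(1-\chi_h)\int_0^1\beta_hf$$
preserves positivity, constants and integrals, and so it is a contraction of $L_p(0,1)$. Applying it in both variables to $c_\lambda$ gives a symmetric copula density $c^h$. Our alternative is $c^r$.

*Step 1: approximation.* Put $u_*=n^{-2p}$ and $Q_*=[u_*,1]^2$. Let $\varphi(u)\in L_p(0,1)$ denote either $\Pi_h[c_\lambda(u,\cdot)]$ or $c_\lambda(u,\cdot)1_{[u_*,1]}$. For $u\ge u_*$, Lemma 4(a) gives $c_\lambda\le Kv^{-1/(2p)}$, and then
$$\|\varphi^{(j)}(u)\|_p\le K\lambda u^{-j},\qquad1\le j\le q .$$
For every $u$, the bound $c_\lambda\le K/v$ gives $\|\varphi(u)\|_\infty\le K/u_*$. Since $\|\varphi(u)\|_1\le1$, it follows that $\|\varphi(u)\|_p\le Ku_*^{1/p-1}$. Hence, for $u_*\le u\le2h$,
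$$\Big\|\varphi(u)-\int\beta_h\varphi\Big\|_p\le K\lambda\big(1+|\log(u/h)|\big)+Ku_*^{1/p}/h,$$
and the last term is at most $K/n\le K\lambda$.

Now $\Pi_h\varphi=\int\beta_h\varphi+\chi_h(\varphi-\int\beta_h\varphi)$. Therefore $\Pi_h\varphi-\varphi$ has $L_p$-norm at most $K\lambda h^{1/p}$ on $\{u\ge u_*\}$, and $(\Pi_h\varphi)^{(q)}$ has $L_p$-norm at most $K\lambda h^{1/p-q}$. With superscripts indicating the variable, write
$$c^h-c_\lambda=(\Pi_h^u-I)\Pi_h^vc_\lambda+(\Pi_h^v-I)c_\lambda .$$
Use the first choice of $\varphi$ for the first term, and the second choice together with symmetry for the second term. We obtain
$$\|c^h-c_\lambda\|_{L_p(Q_*)}\le K\lambda h^{1/p},\qquad\|\partial_u^qc^h\|_p=\|\partial_v^qc^h\|_p\le K\lambda h^{1/p-q}. \tag{10}$$

*Step 2: smoothness.* Since $c^h\le K/h$, its $L_p$-norm outside $Q_*$ is at most $K/n\le K\lambda r^{1/p}$. Lemma 4(a) gives $|\log c_\lambda|\le\lambda(1+x)(1+y)$. With the bound $c_\lambda\le Kv^{-1/(2p)}$, this yields $\|c_\lambda-1\|_{L_p(Q_*)}\le K\lambda$. Consequently
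$$\|c^h-c^r\|_p\le K\lambda h^{1/p},\qquad\|c^h-1\|_p\le K\lambda .$$
To check (1) for $g=c^r-1$ and $h\in(0,1]$, take $g_2=c^{h'}-1$, where $h'$ is the point of $[r,1/4]$ nearest to $h$. The left side of (1) is at most $K\lambda h^{1/p}$ if $h\ge r$, and at most $K\lambda h^qr^{1/p-q}$ if $h<r$. Both bounds are at most $K\lambda r^{-\sigma_+}h^s$. So $g\in B_{s,p}(K\gamma)$.

*Step 3: separation.* The density $c^r$ is in $L_2$, whereas every Clayton density with a positive parameter is tail dependent and is not. The distance from $c^r$ to the family is therefore $\|c^r-1\|$. The mass of $[0,1/2]^2$ is the same under $c^r$ and $c_\lambda$. So this distance is at least
$$C_\lambda(\tfrac12,\tfrac12)-\tfrac14=\tfrac14\lambda\log^22+o(\lambda)\ge\kappa\gamma v_n .$$

*Step 4: indistinguishability.* On $Q_*$ we have $c_\lambda\ge e^{-1}$. Its complement has mass at most $2u_*$ under any copula. By (10) and $p\ge 2$, and since $c^r=c_\lambda$ outside a set of area at most $4r$, Hölder's inequality gives $\|c^r-c_\lambda\|^2_{L_2(Q_*)}\le K\lambda^2r$. Hence
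$$n\int\big(\sqrt{c^r}-\sqrt{c_\lambda}\big)^2\le Kn\lambda^2r+4nu_*\le K\gamma^2+o(1).$$
The total variation distance between the laws of the two samples is at most $K\gamma+o(1)$, which proves (3). ∎

## Appendix A: Proof of Lemma 2

### A.1 The random grid

We may assume that the margins are uniform. Let $U_{(i)}$ be the order statistics of the first coordinate in $\mathcal I_1$. Put $u_0=0$, $u_m=1$, $u_k=U_{(\lceil kN/m\rceil)}$ for $0<k<m$, and $I_k=[u_{k-1},u_k)$. Define $I'_l$ in the same way from the second coordinate. For interior $k$, we have $1_k(\hat F(X))=1\{X\in I_k\}$. Write $m|I_k|=1+\xi_k$, $m|I'_l|=1+\xi'_l$ and $\bar k=k\wedge(m-k)$.

Bernstein's inequality gives
$$P\big(|NU_{(i)}-i|>K\sqrt{iz}\big)\le2e^{-z},\qquad1\le z\le i. \tag{11}$$
Each of $u_k$, $1-u_k$ and $|I_k|$ is distributed as a uniform order statistic. Apply (11) with $z=b+2\log\bar k$ to the positions and with $z=2\log n$ to the lengths. With probability at least $1-Ke^{-b}$, for all $k$ and in both coordinates,
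$$|u_k-k/m|\le K\bar k^{3/4}\sqrt{\frac b{mn}},\qquad|\xi_k|\le K\sqrt{\frac{m\log n}n}\le\frac12 . \tag{12}$$
From now on we condition on a first subsample satisfying (12). Let $W$ be the vector $W^{\hat\lambda}$ evaluated at one pseudo-observation of $\mathcal I_2$. Let $\Delta$ be its mean and $\Sigma$ its covariance matrix.

### A.2 The mean

Let $\tilde c_{kl}$ be the average of $c_\lambda$ on $I_k\times I'_l$, and let $\Delta^g_{kl}=m\int_{I_k\times I'_l}g$. Then
$$\Delta_{kl}-\Delta^g_{kl}=\frac1m(1+\xi_k)(1+\xi'_l)\big(\tilde c_{kl}-\bar c_{kl}(\hat\lambda)\big)+\frac1m\xi_k\xi'_l\,\bar c_{kl}(\hat\lambda).$$
By (12) and Lemma 1, the last term has squared Euclidean norm at most $K(m\log n/n)^2\log m\le Km/n$.

The affine map from $[\frac{k-1}m,\frac km)$ onto $I_k$ moves points by at most $K\bar k^{-1/4}\sqrt{mb/n}=o(1)$ in logit scale. So A0 and Lemma 1 give
$$m^{-2}\sum_{k,l}\big(\tilde c_{kl}-\bar c_{kl}(\lambda)\big)^2\le K\frac{mb}n\sum_{k,l}\frac{(\bar k\wedge\bar l)^{-1/2}}{(\bar k\vee\bar l)^2}\le K\frac{mb}n .$$
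By Jensen's inequality, $m^{-2}\sum_{k,l}(\bar c_{kl}(\lambda)-\bar c_{kl}(\hat\lambda))^2\le\|c_\lambda-c_{\hat\lambda}\|^2_{(m)}$. Thus
$$|\Delta-\Delta^g|^2\le KR. \tag{13}$$

We next show that
$$\|g\|\le K\big(|\Delta^g|+m^{-s}\big). \tag{14}$$
Let $Q$ be a block of $(q+2)\times(q+2)$ consecutive random cells. Its $q^2$ central cells are interior. Let $|\cdot|_Q$ be the Euclidean norm restricted to them.

A univariate polynomial of degree less than $q$ with zero integral on $q$ disjoint intervals has $q$ roots, so it vanishes. Applying this in each variable shows that $P\mapsto|\Delta^P|_Q$ is a norm on bivariate polynomials of degree less than $q$. The rescaled cell lengths range in the compact set $[1/2,3/2]$, so $\|P\|_{L_2(Q)}\le K|\Delta^P|_Q$ uniformly. Also, $|\Delta^f|_Q\le2\|f\|_{L_2(Q)}$ for every $f$. Hence
$$\|g\|_{L_2(Q)}\le K|\Delta^g|_Q+K\inf_P\|g-P\|_{L_2(Q)} .$$
The blocks cover the square with bounded overlap. Square this inequality and sum over them. Relation (1) with $h=1/m$ and the Bramble–Hilbert lemma then give (14).

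### A.3 The fluctuations

We have $\Sigma\preceq3(\Sigma_0+\Sigma_1+\Sigma_2)$, where the $\Sigma_i$ are the second moment matrices of the three nonconstant terms of $W$.

The matrix $\Sigma_0$ is diagonal. Its entries $m^2\int_{I_k\times I'_l}c$ are at most $2m$, because $c$ has uniform margins. The sum of their squares is at most $Km^2(\|c_\lambda\|^2_{(m)}+\|g\|^2)$.

The matrix $\Sigma_1$ is block diagonal with blocks of rank one. By Lemma 1, its nonzero eigenvalues satisfy $|I_k|\sum_l\bar c_{kl}(\hat\lambda)^2\le Km/\bar k$. The same holds for $\Sigma_2$. Altogether,
$$\|\Sigma\|_{\rm op}\le Km,\qquad\|\Sigma\|_{\rm HS}\le Km\|c_\lambda\|_{(m)},\qquad|W|\le Km .$$

Write $\tilde W_i=W_i-\Delta$. Then
$$T_m(\hat\lambda)=|\Delta|^2+\frac2N\sum_i\langle\Delta,\tilde W_i\rangle+\frac1{N(N-1)}\sum_{i\ne i'}\langle\tilde W_i,\tilde W_{i'}\rangle .$$
By Bernstein's inequality and $mb\le n$, with probability at least $1-2e^{-b}$ the linear term is bounded in absolute value by
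$$K|\Delta|\sqrt{mb/n}\le|\Delta|^2/2+Kmb/n .$$

For the last term we use the inequality of Giné, Latała and Zinn (2000, Theorem 3.3; see also Houdré and Reynaud-Bouret, 2003). For a bounded symmetric canonical kernel $\Omega$ and i.i.d. $Z_1,\dots,Z_N$, it states that with probability at least $1-Ke^{-b}$,
$$\Big|\sum_{i\ne i'}\Omega(Z_i,Z_{i'})\Big|\le K\Big(N\sqrt{b\,E\Omega^2}+Nb\|\Omega\|_{L_2\to L_2}+b^{3/2}\sqrt{N\sup_zE\Omega^2(z,Z_1)}+b^2\|\Omega\|_\infty\Big).$$
For our kernel,
$$E\Omega^2=\|\Sigma\|^2_{\rm HS},\quad \|\Omega\|_{L_2\to L_2}=\|\Sigma\|_{\rm op},\quad \sup_zE\Omega^2(z,Z_1)\le Km^3,\quad \|\Omega\|_\infty\le Km^2 .$$
Using $mb\le n$ again, we obtain $\big|T_m(\hat\lambda)-|\Delta|^2\big|\le|\Delta|^2/2+KR$. The lemma follows from (13) and (14). ∎

## Appendix B: Proof of Lemma 3

*Bias.* The quantity $\mathcal T_m(C-C_\lambda)$ is the integral of $g$ against a function supported in $[0,(q+1)/m]^2$, of $L_2$-norm at most $K$. By the choice of the $w_i$, this function is orthogonal to the polynomials of degree less than $q$. Relation (1) with $h=1/m$ and the Bramble–Hilbert lemma give $|\mathcal T_m(C-C_\lambda)|\le Km^{-s}$.

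Each component of $\mathcal E_r(C-C_\lambda)$ is the integral of $g$ against a function bounded by $K/r$ and supported in $\{u\le(q+1)r\}$. Its norm in the dual of $L_p$ is at most $Kr^{-1/p}$. It annihilates the functions that are polynomial in $u$ of degree less than $q$, because $\mathcal E_r$ takes a difference of order $q$. Relation (1) with $h=r$ and Taylor's formula in $u$ give $|\mathcal E_r(C-C_\lambda)|\le Kr^\sigma$.

*Noise.* Let $b/N\le u\le v\le1/2$ and put $\epsilon_t=K\sqrt{tb/N}$. By (11), outside an event of probability $4e^{-b}$, $\hat C(u,v)$ lies between the values of the empirical distribution function of $(F(X_i),G(Y_i))_{i\in\mathcal I_1}$ at $(u-\epsilon_u,v-\epsilon_v)$ and at $(u+\epsilon_u,v+\epsilon_v)$. Apply Bernstein's inequality at these two fixed points, and use that $C$ is $1$-Lipschitz in $u$. With probability at least $1-Ke^{-b}$,
$$|\hat C-C|(u,v)\le K\sqrt{ub/N}+\int_{[0,u]\times[v-\epsilon_v,v+\epsilon_v]}c .$$

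If $v=u$, the integral is at most $2\epsilon_u$. This gives $|\mathcal T_m(\hat C-C)|\le K\sqrt{mb/n}$.

Now let $v\in\{e^{-1},e^{-2}\}$ and $\sigma>0$. On the domain of integration, $c_\lambda\le K$ by Lemma 1. By the trace theorem and Hölder's inequality, $g$ contributes at most $K\epsilon_vu^{1-1/p}$. The integral is thus at most $K\epsilon_v\sqrt u$, and
$$|\mathcal E_r(\hat C-C)|\le K\sqrt{b/(nr)}=K\sqrt b\,r^\sigma. \qquad∎$$

## Appendix C: Proof of Lemma 4

### C.1 Part (a)

Put $\ell=-\log C_\lambda=\lambda^{-1}\log(e^{\lambda x}+e^{\lambda y}-1)$. Then
$$\log c_\lambda=\log(1+\lambda)+(1+\lambda)(x+y)-(1+2\lambda)\ell . \tag{15}$$
Since $e^{\lambda x}+e^{\lambda y}-1\le e^{\lambda(x+y)}$, we have $e^{-\lambda y}\le\partial_x\ell\le1$, and symmetrically in $y$. This gives A0. It also gives $x+e^{-\lambda x}y\le\ell\le x+y$ and $2\ell\ge x+y$, from which the two bounds on $c_\lambda$ follow.

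The same inequalities give $|\partial_x\log c_\lambda|\le K\lambda(1+y)$. The identity $\partial_x^2\ell=\lambda\,\partial_x\ell\,(1-\partial_x\ell)$ shows that the higher $x$-derivatives of $\log c_\lambda$ are $O(\lambda)$. This bounds $\partial_x^jc_\lambda$.

Finally, the function $\lambda\mapsto\lambda\ell$ vanishes at $0$, and its second derivative is at most $(x+y)^2$ in absolute value. Hence $|\partial_\lambda\ell|\le(x+y)^2$, which bounds $\partial_\lambda c_\lambda$.

### C.2 Part (b)

Put $\lambda_1=\tau/\log n$, where $\tau$ is a large constant. In this proof, constants may depend on $\tau$ and $K_1$.

Part (a) and Lemma 1 give $\|\partial_\lambda c_\lambda\|_{(m)}\le K\log^3n$ for all $\lambda$. If $\lambda\le2\lambda_1$, then on $\{y\le x\le\log m\}$ we have
$$c_\lambda^2\,e^{-x-y}\le K\exp\{-(x-y)-2e^{-2\tau}y\}.$$
The right side is integrable against polynomials on $\{0\le y\le x\}$. By symmetry,
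$$\|\partial_\lambda c_\lambda\|_{(m)}\le K\qquad\text{for }\lambda\le2\lambda_1. \tag{16}$$
Assume from now on that $\lambda\le\lambda'$.

*Case 1: $\lambda'\ge2\lambda_1$.* For a parameter $\theta$, put $k_\theta(t)=C_\theta(t,t)/t=(2-t^\theta)^{-1/\theta}$, so that $\mathcal T_m(C_\theta)=\sum_i iw_i\,k_\theta(i/m)$. With $z=t^\theta$,
$$t\,\partial_t\log k_\theta=\frac z{2-z},\qquad\theta^2\partial_\theta\log k_\theta=\log(2-z)+\frac{z\log z}{2-z}.$$
For $\theta\ge\lambda_1$ and $t\le(q+1)/m$, we have $z\le2e^{-\tau/(2s+1)}$. By taking $\tau$ large, we make the ratios of the numbers $k_\theta(i/m)$ arbitrarily close to $1$, and the second expression arbitrarily close to $\log2$. Since $\sum_iiw_i=1$,
$$\mathcal T_m(C_\theta)\ge\tfrac12\,2^{-1/\theta},\qquad\partial_\theta\mathcal T_m(C_\theta)\ge\kappa\,2^{-1/\theta}\ge\kappa n^{-1/\tau}\qquad(\theta\ge\lambda_1).$$
Clayton copulas increase with their parameter (Nelsen, 2006). So $|\mathcal T_m(C_\theta)|\le K(3/2)^{-1/\lambda_1}$ for $\theta\le\lambda_1$.

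Suppose that $\lambda<\lambda_1$. Since $\sqrt2<3/2$, we would have
$$\mathcal T_m(C_{\lambda'}-C_\lambda)\ge\tfrac12(\sqrt2)^{-1/\lambda_1}-K(3/2)^{-1/\lambda_1}\ge\kappa n^{-1/\tau}.$$
For large $\tau$ this contradicts the hypothesis. Hence $\lambda\ge\lambda_1$, and $|\lambda-\lambda'|\le Km^{-s}n^{1/\tau}$. It follows that
$$\|c_\lambda-c_{\lambda'}\|_{(m)}\le Km^{-s}n^{1/\tau}\log^3n .$$
This is at most $v_n$ for large $\tau$, because $m^{-s}/v_n$ decreases at least like a power of $n$.

*Case 2: $\lambda'<2\lambda_1$.* By (16), it suffices to show that $|\lambda-\lambda'|\le Kv_n$. This is immediate if $\sigma\le0$, so let $\sigma>0$.

We have $C_\theta(u,e^{-y})/u=\Phi_y(\theta,u^\theta)$, where
$$\Phi_y(\theta,z)=\big(1+z(e^{\theta y}-1)\big)^{-1/\theta}.$$
This function extends analytically across $\theta=0$, with $\Phi_y(0,z)=e^{-zy}$. The sum $\sum_i(-1)^i\binom qi\Phi_y(\theta,z(i+1)^\theta)$ vanishes at $\theta=0$. It can therefore be written as $\theta\,\Upsilon_y(\theta,z)$ with $\Upsilon_y$ analytic, and
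$$\Upsilon_y(0,z)=-d_q\,yz\,e^{-zy},\qquad d_q=\sum_{i=0}^q(-1)^i\binom qi\log(i+1).$$
Here $d_q\ne0$, since the $q$-th derivative of the logarithm has a constant sign.

Put $t=\theta\log(1/r)$, which lies in $[0,2\tau]$ for $\theta\le2\lambda_1$. As a function of $t$, the vector
$$\log(1/r)\,\mathcal E_r(C_\theta)=\big(t\,\Upsilon_y(t/\log(1/r),e^{-t})\big)_{y=1,2}$$
converges in $C^1[0,2\tau]$ to
$$V(t)=-d_q\,te^{-t}\big(\exp(-e^{-t}),\ 2\exp(-2e^{-t})\big).$$
The curve $V$ vanishes only at $0$, and $V'(0)\ne0$. For $t>0$, the ratio of its coordinates has a nonzero derivative. So $V$ is an injective immersion of a compact interval, and $|V(t)-V(t')|\ge\kappa|t-t'|$. Such an inequality persists under small $C^1$ perturbations. Therefore
$$\kappa|\lambda-\lambda'|\le|\mathcal E_r(C_\lambda-C_{\lambda'})|\le K_1r^\sigma=K_1v_n. \qquad∎$$

## Appendix D: Proof of Proposition 1

The three families are symmetric in $(u,v)$. For each, we choose $S$ and check, uniformly on $\Lambda$, that
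$$|D^\alpha\log c_\lambda|\le K\quad(1\le|\alpha|\le q),\qquad|D^\alpha\partial_\lambda\log c_\lambda|\le KS\quad(|\alpha|\le q). \tag{17}$$
This gives A0 and the first part of AInf.

Put $S_j(u)=\int_0^1S^2c_\lambda^j\,dv$ for $j=1,2$. The bound $S_2\le K/\bar u$ gives the last part of A1. If also $S_1\le K$, the two integral conditions in (5) hold with $r'=r$. It then remains to check the condition on $\Psi$ and the limit in A1.

### D.1 Clayton

Take $x,y$ as in Lemma 4, $S=1+|x-y|$ and $r'=r$. For $x\ge y$, formula (15) reads
$$\log c_\lambda=\log(1+\lambda)+y-\lambda(x-y)-(2+1/\lambda)\log\big(1+e^{-\lambda(x-y)}-e^{-\lambda x}\big).$$
The argument of the last logarithm lies in $[1,2]$ and has bounded derivatives in $(\lambda,x,y)$. Since $D_1=-(1-u)\partial_x$, this proves (17).

It also gives $c_\lambda\asymp(u\vee v)^{-1}e^{-\lambda|x-y|}$. Thus $S_1\le K$, $S_2\le K/u$ and
$$\Psi\asymp\sqrt{(1-u)(1-v)}\;e^{-(\lambda_0+1/2)|x-y|}.$$
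The projection $\pi_r$ does not increase $|x-y|$, and it multiplies $1-u$ and $1-v$ by at least $1-r$. Hence $\Psi\le K\Psi\circ\pi_r$. By the formulas in C.2, the limit in A1 is $\partial_\lambda2^{-1/\lambda}>0$.

### D.2 Student

Let $x,y$ be the Student quantiles of $u,v$, and take $S=1$ and $r'=r$. With $P=(x^2-2\lambda xy+y^2)/(1-\lambda^2)$, we have, up to a smooth function of $\lambda$,
$$\log c_\lambda=\frac{\nu+1}2\Big[\log\Big(1+\frac{x^2}\nu\Big)+\log\Big(1+\frac{y^2}\nu\Big)\Big]-\frac{\nu+2}2\log\Big(1+\frac P\nu\Big).$$
The Student tail is $|x|^{-\nu}$ times a smooth positive function of $1/|x|$. Hence $D_1=a(x)\partial_x$ with $|a^{(j)}(x)|\le K(1+|x|)^{1-j}$.

The $(x,y)$-derivatives of order $j\ge1$ of the last logarithm are $O((1+|x|+|y|)^{-j})$. So are those of order $j\ge0$ of its $\lambda$-derivative. The first two logarithms satisfy the same bounds in their own variable. This proves (17). We have $S_1=1$, and $S_2\le K/\bar u$ by Lemma 1.

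Since $\bar u\asymp(1+|x|)^{-\nu}$,
$$\Psi\asymp\Big(\frac{\bar u\wedge\bar v}{\bar u\vee\bar v}\Big)^{1/2+1/\nu},$$
and $\pi_r$ does not decrease this ratio.

Finally, Plackett's formula for the Student law (Genz, 2004) is
$$\partial_\lambda C_\lambda=\frac{(1+P/\nu)^{-\nu/2}}{2\pi\sqrt{1-\lambda^2}}.$$
On the diagonal $P=2x^2/(1+\lambda)$. So the limit in A1 is a positive multiple of $(1+\lambda)^{\nu/2}(1-\lambda^2)^{-1/2}$.

### D.3 Gumbel

After reflection, put $x=-\log(1-u)$, $y=-\log(1-v)$ and $\ell=(x^\lambda+y^\lambda)^{1/\lambda}$. Then
$$c_\lambda=e^{x+y-\ell}\Big(\frac{xy}{\ell^2}\Big)^{\lambda-1}\Big(1+\frac{\lambda-1}\ell\Big).$$
Take $S=1+|\log(x/y)|+x+y$ and $r'=r/\log^3(1/r)$.

*Derivatives.* We have $D_1=a(x)\,x\partial_x$, where $a(x)=(1-e^{-x})/x\le K/(1+x)$ has bounded derivatives in $\log x$. In the variables $(\log x,\log y)$, the derivatives of positive order of $\log\ell$ are bounded, and so are $\partial_\lambda\log\ell$ and its derivatives. This proves (17) for the logarithms of the last two factors of $c_\lambda$. It also gives $|D^\alpha\partial_\lambda\ell|\le K\ell\le KS$.

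Next, $x\partial_x\ell=x(x/\ell)^{\lambda-1}$ and its derivatives in these variables are $O(x)$. Hence $|D^\alpha\ell|\le Kxa(x)\le K$ if $\alpha_1\ge1$, and symmetrically if $\alpha_2\ge1$. Since $D_1x=u$, relation (17) follows.

*Integrals.* Put $z=x\vee y$ and $\varrho=(x\wedge y)/z$. Then
$$c_\lambda\asymp e^{x+y-\ell}\varrho^{\lambda-1}/(z\wedge1),\qquad dv=e^{-y}dy .$$
For $u\le1/2$ we have $e^{x+y-\ell}\le2$, and a small power of $\varrho$ absorbs $|\log(x/y)|$. Integration gives $S_1\le K$ and $S_2\le K/u$.

For $u\ge1/2$, use $\ell\ge z$ and $2\ell\ge2^{1/\lambda}(x+y)$. For some $\eta\in(0,s_{\min}]$,
$$S_1\le K\int z^2e^{x-z}dy\le K\log^3(1/\bar u),\qquad S_2\le K\int z^2e^{2x+y-2\ell}dy\le K\bar u^{\eta-1}.$$
Since $r'\log^3(1/r')\le Kr$ and $r'^{\,\eta-2s}\le Kr^{-2s}$, both integral conditions in (5) hold.

*The function $\Psi$.* We have $\bar u\asymp(x\wedge1)e^{-x}$, so at $\lambda=\lambda_0$,
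$$\Psi\asymp\Big(\frac{x\wedge y\wedge1}{z\wedge1}\Big)^{1/2}\varrho^{\lambda-1}e^{-E},\qquad E=\ell-\frac{x+y}2 .$$
The projection $\pi_r$ truncates $x$ and $y$ to an interval containing $1$, so it does not decrease the first two factors. The function $E$ increases in its larger argument, because $\partial_x\ell\ge2^{1/\lambda-1}>1/2$ for $x\ge y$. It also increases along the diagonal. Truncation from above therefore does not increase $E$. Truncation from below changes $E$ by at most $1$. Hence $\Psi\le K\Psi\circ\pi_r$.

Finally, $C_\lambda(t,t)=2t-1+(1-t)^{2^{1/\lambda}}$, so the limit in A1 is $-\partial_\lambda2^{1/\lambda}>0$. ∎
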